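\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\DL}{D_{\mathrm L}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}

\title{The speciation cascade in long-range correlated landscapes:\\
A short proof by P\'olya's urn and integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

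\begin{abstract}
When the data are organised in clusters within clusters, a diffusion model has many choices to make before it produces a sample. Garnier-Brun, Biroli, M\'ezard and Bouchaud recently described these choices for the Gibbs measure of a Gaussian potential with long-range correlations. The exact reverse process descends the Parisi tree over a window of noise levels, in which the smoothed potential is a foam, and then contracts inside one pure state. Their derivation combines scaling arguments, two approximations and a replica computation. Here we give a short rigorous proof. The speciation window, the width of the cells and the profile of the denoising error all follow from reading the Ghirlanda--Guerra identities as a P\'olya urn. The error inside the selected state follows from an integration by parts on the sphere. The only spin-glass theorems that we import concern the data without noise.
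\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A diffusion model generates data by running a noising process backwards~\cite{sohl,song}. Along the way, each trajectory commits to a class of the data. Biroli, Bonnaire, De~Bortoli and M\'ezard~\cite{BBBM} called this event \emph{speciation}, and measured it by cloning a trajectory and comparing the end points of the two copies. General classes were then considered by Achilli et al.~\cite{achilli}. For finite mixtures and finite hierarchies, Li and Chen~\cite{lichen} bounded the window in which a feature is decided, Bozorgnia~\cite{bozorgnia} counted modes and bounded the agreement of clones, and Chertkov~\cite{chertkov} gave the rate at which information is gained on each level.

Garnier-Brun, Biroli, M\'ezard and Bouchaud~\cite{GBMB} (GBMB) treated data with a continuum of levels, drawn from the Gibbs measure of a long-range random potential of M\'ezard--Parisi type~\cite{MP,FS}. They found that speciation becomes a cascade, followed by a plateau and by reconstruction within one pure state. Each stage has its own method in their work. The onset comes from a spectral criterion. The size of the cells comes from a Larkin balance between rigid states, with gaps estimated by extreme-value statistics. The error in the window is computed by treating the splits of the tree as independent, and is tested by Monte Carlo. The last stage uses two families of replicas, the inverse of a Parisi matrix and a stability analysis. We know of no other derivation.

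Two elementary tools can replace these methods. The first is P\'olya's urn, whose sampling rule coincides with the Ghirlanda--Guerra identities~\cite{GG}. Seen from a typical state, the weights of the branches of the tree therefore form a Dirichlet process. This fact is classical: see Blackwell and MacQueen~\cite{BM} for the urn, and Pitman~\cite{pitman} for the Bolthausen--Sznitman coalescent. We show that, with ultrametricity, it is all that one needs to know about the tree. The second tool is integration by parts, as in the dynamical theory of spherical models~\cite{CHS}. Applied to one posterior sample in the direction of another, it gives a closed equation for their overlap, so that the free energy of the posterior never has to be computed. The high-temperature version of this equation appears in the work of Huang, Montanari and Pham~\cite{HMP}.

Like GBMB, we start from the equilibrium theory of the data, which for us consists of the Crisanti--Sommers formula~\cite{talagrand,chen} and Panchenko's theorem~\cite{ultra,book}. We first show that the states are rigid at the speciation scale and set up the urn (Sec.~\ref{sec:setting}). We then obtain the window and the geometry of the foam (Sec.~\ref{sec:foam}), and finally the denoising error at all scales (Sec.~\ref{sec:error}). Two routine verifications are left to the appendices.

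\subsection*{The result in a nutshell: from one basin to one state}
\addcontentsline{toc}{subsection}{The result in a nutshell: from one basin to one state}

Let $0<H<1$, and let $P_0\propto\e^{-V}$ on the sphere of radius $\sqrt N$ in $\mathbb R^N$. The potential is a centred Gaussian field with
\begin{equation}
\E\,(V(x)-V(x'))^2=2\ts^2N^{1-H}|x-x'|^{2H},
\label{eq:V}
\end{equation}
possibly smoothed at short distances (Sec.~\ref{sec:data}). A radius $L\sqrt N$ would only change $\ts$ into $\ts L^H$. A sample $x\sim P_0$ is observed as $y=x+z/\sqrt\kappa$, with $z$ a standard Gaussian vector. We follow three objects:
\begin{itemize}[nosep]
\item the smoothed potential $W(y)$, equal to minus the logarithm of the density of $y$;
\item the optimal denoising error $\Delta_N(\kappa)=N^{-1}\E|x-\E[x\mid V,y]|^2$;
\item the overlap $R=x^1\cdot x^2/N$ of two independent posterior samples, which are the end points of two trajectories cloned at precision $\kappa$.
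\end{itemize}
The equilibrium solution~\cite{MP,FS} is described by
\[
\Delta_1=\big[2^H\ts^2H(1-H)\big]^{-1/H},\qquad q_1=1-\Delta_1,\qquad q_0=\frac1{2-H}.
\]
We assume $q_1>q_0$, which defines the phase of full replica-symmetry breaking. The Parisi measure $\zeta$ is the probability measure on $[q_0,q_1]$ with distribution function
\begin{equation}
u(q)=\Big(1-\frac H2\Big)\Big(\frac{\Delta_1}{1-q}\Big)^{H/2},\qquad q_0\le q<q_1 .
\label{eq:u}
\end{equation}
It has an atom of mass $H/2$ at $q_1$. Finally, we put $\tk=N\kappa$, $D_*=\sqrt{2(q_1-q_0)}$ and
\begin{equation}
\tk_s=\ts,\qquad \tk_c=\ts^{2/H},\qquad
\DL=\Big(\frac{\tk_s}{\tk}\Big)^{\frac1{2-H}},\qquad
\Gamma=\tk\DL^2=\ts\DL^H=\Big(\frac{\tk_c}{\tk}\Big)^{\frac H{2-H}}.
\label{eq:scales}
\end{equation}
The letter $C$ denotes large constants depending only on $H$, and $\asymp$ means equality up to such constants. GBMB state their result in the language of scaling. We prove it in the following precise form.

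\begin{theorem}\label{thm:main}
In (i)--(iii), $N\to\infty$ at fixed $\tk$ and $\ts$, before any other limit.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Foam.} Up to a rotation and an additive constant, $W(\sqrt Nv)$ converges to
\begin{equation}
\cW(v)=-\log\sum_\alpha w_\alpha\,\e^{-\tk|v-m_\alpha|^2/2},
\label{eq:foam}
\end{equation}
together with the score, in the sense of Proposition~\ref{prop:rigid}. The centres $m_\alpha$ form an ultrametric set with $|m_\alpha|^2=q_1$, and the law of their weights and overlaps depends only on $\zeta$. The wall between two states at distance $D$ has thickness $1/(\tk D)$. The cells are slabs: within any given distance of a noised point, its cell is bounded by finitely many hyperplanes.

\item \emph{Window and width of the cells.} For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,H)$ with the following property. If $\tk\le\tk_c/K$ and $\alpha$ is drawn with probability $w_\alpha$, then with probability at least $1-\varepsilon$:
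\begin{enumerate}[label=(\alph*),nosep]
\item $(1-\varepsilon)\tk\le\nabla\nabla\cW\le\tk$ within distance $\DL/K$ of $m_\alpha$, and if $\DL\ge2K$ then $\cW$ has a single stationary point;
\item if $K\DL\le D_*$, there is a centre $m_\gamma$ at distance between $K\DL$ and $2K\DL$ from $m_\alpha$ such that, on every path joining them, $\cW$ rises at least $\Gamma$ above its values at both ends.
\end{enumerate}

\item \emph{Cascade.} The law of $R$ converges to $\rho(q)\zeta(\dd q)$, where $\rho$ depends only on $\zeta$ and $\tk$, and
\begin{equation}
\e^{-c/2}\le\rho(q)\le C\e^{-c/C},\qquad c=\tk(q_1-q).
\label{eq:rho}
\end{equation}
Hence $\Delta_N\to\Delta_1+\Delta_c(\tk)$, where $\Delta_c=\int(q_1-q)\rho\,\dd\zeta$ decreases from $\int(q_1-q)\,\dd\zeta$ to $0$. For $\ts\ge C$,
\begin{equation}
\Delta_c\asymp\ts^{-1}(1+\tk)^{-(2-H)/2}\quad(\tk\le\tk_c),
\qquad
\int_{q<q_1}\rho\,\dd\zeta\le C\,\frac{\tk_c}{\tk}\quad(\tk\ge\tk_c).
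\label{eq:decay}
\end{equation}
If $\ts\to\infty$ and $\tk/\tk_c\to0$, then
\begin{equation}
\Delta_c=(1+o(1))\int(q_1-q)\,G(c)\,\dd\zeta,\qquad
G(c)=\E\frac{\delta}{\e^\delta-1},\quad\delta\sim\mathcal N(c,2c).
\label{eq:splits}
\end{equation}

\item \emph{Selected state.} Let $N\kappa_N\to\infty$ and $\kappa_N\to\kappa\in[0,\infty)$. Then $\Delta_N(\kappa_N)\to\Delta$ and $R\to1-\Delta$ in probability, where $\tilde\Delta=\Delta/\Delta_1$ is the unique solution in $(0,1]$ of
\begin{equation}
\kappa\Delta_1=\frac1{\tilde\Delta}-1-\frac{\tilde\Delta^{H-1}-1}{1-H}.
\label{eq:within}
\end{equation}
\end{enumerate}
\end{theorem}

The four regimes of GBMB can be read off directly. For $\tk\ll\tk_s$ there is one basin. For $\tk_s\ll\tk\ll\tk_c$ the basins have width of order $\sqrt N\DL$ in the variable $y$, and walls of sharpness $\Gamma$. For $\tk_c/N\ll\kappa\ll1/\Delta_1$ the posterior is a single pure state and the error stays at $\Delta_1$. Beyond this, the posterior is replica symmetric and the error crosses over to $1/\kappa$.

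\section{Setting}
\label{sec:setting}

\subsection{The reverse process}
\label{sec:diffusion}

We work with the unit vector $h=x/\sqrt N$ and the field $Y=\kappa\sqrt Ny$. In these variables the exact reverse process has the law of $Y_{\tk}=\tk h+B_{\tk}$, with $B$ a standard Brownian motion~\cite{montanari}. Let $\cF_{\tk}$ be generated by the disorder and by this path up to $\tk$. Given $\cF_{\tk}$, the law of $h$ is the posterior, proportional to $\e^{Y\cdot h}P_0(\dd h)$. We write $\hat h$ and $\hat C$ for its mean and covariance. The score is $-\nabla W=\kappa(\sqrt N\hat h-y)$.

We use three standard facts. First, a posterior sample has the same joint law with $\cF_{\tk}$ as $h$ (the Nishimori identity), so $\Delta_N=1-\E R$. Second, by Jensen's inequality,
\begin{equation}
\E R^p=\E\,\big\|\E[h^{\otimes p}\mid\cF_{\tk}]\big\|^2\quad\text{is nondecreasing in $\tk$}.
\label{eq:monotone}
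\end{equation}
Third, $\partial_{\tk}\E|\hat h|^2=\E\Tr\hat C^2$ for any bounded prior~\cite{eldan,EAM}, so that
\begin{equation}
\int_0^\infty\E\Tr\hat C^2\,\dd\tk\le1 .
\label{eq:budget}
\end{equation}

\subsection{The data: a mixture of spherical models}
\label{sec:data}

The function
\[
\xi(q)=2^H\ts^2\big[1-(1-q)^H\big]=\sum_{p\ge1}a_pq^p
\]
has positive, summable coefficients. Let $U_p$ be independent centred Gaussian fields on the unit sphere, with covariances $N(h\cdot h')^p$. We take
\[
-V=U=\sum_{p\ge1}\sqrt{a_{p,N}}\,U_p,\qquad 0\le a_{p,N}\le a_p,\qquad \lim_{N\to\infty}a_{p,N}=a_p,
\]
and write $\xi_N(q)=\sum_pa_{p,N}q^p$. The choice $a_{p,N}=a_p$ is Eq.~\eqref{eq:V}, up to a random constant that does not affect $P_0$. Replacing $|x-x'|^2$ by $|x-x'|^2+\ell_{\rm SR}^2$ in the covariance, for a fixed cutoff $\ell_{\rm SR}$, is also covered: it gives $a_{p,N}=a_p(1+\ell_{\rm SR}^2/2N)^{H-p}$.

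The Crisanti--Sommers formula implies that the energies of a sample $h\sim P_0$ concentrate:
\begin{equation}
\frac{U_p(h)}N\longrightarrow\sqrt{a_p}\int(1-q^p)\,\zeta(\dd q)\quad\text{in $L^1$, for every $p\ge1$}.
\label{eq:energy}
\end{equation}
This is well known for smooth mixtures. Since here $\xi'(1)=\infty$, we go through the argument in App.~\ref{app:eq}.

Let $D=\sqrt{2(q_1-q)}$, which will be the distance between two centres of overlap $q$. By Eq.~\eqref{eq:u}, $\zeta(D\ge r)=(1-H/2)(1+r^2/2\Delta_1)^{-H/2}$ for $0<r\le D_*$, and it vanishes for $r>D_*$. Since $\Delta_1^{H/2}\asymp1/\ts$, we have
\begin{gather}
\zeta(D\ge r)\le\frac{C}{\ts r^H},\qquad
\int\min(D,r)^k\,\dd\zeta\le\frac{Cr^{k-H}}{\ts}\qquad(r>0,\ k=1,2),
\label{eq:zup}\\
\zeta(r\le D\le2r)\ge\frac1{C\ts r^H}\qquad\big(\tfrac12\ts^{-1/H}\le r\le D_*\big).
\label{eq:zlow}
\end{gather}

\subsection{Rigid states}
\label{sec:rigid}

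At fixed $\tk$, the noise detects only the few directions along which the data have a macroscopic spread. We express this with limiting Gibbs measures on Hilbert space, in the spirit of~\cite{AC,book}. Embed $\mathbb R^N$ in $\ell^2$, extend $z$ to an infinite Gaussian sequence, and put
\[
L_h=\exp\big(\sqrt{\tk}\,z\cdot h-\tk|h|^2/2\big),\qquad\text{so that}\qquad \E_zL_hL_{h'}=\e^{\tk h\cdot h'} .
\]
Let $\nu_N$ be the law of $h$ under $P_0$, and write $\nu_N(f)=\int f\,\dd\nu_N$. The noised point $\sqrt\kappa\,y=\sqrt{\tk}\,h+z$ has density $\nu_N(L)$ with respect to pure noise, and $\hat h=\nu_N(hL)/\nu_N(L)$.

\begin{proposition}\label{prop:rigid}
After a rotation of $\mathbb R^N$, every sequence of values of $N$ has a subsequence along which the $\nu_N$ can be coupled with a random measure $\nu$ on the unit ball of $\ell^2$, so that almost surely, for every $\tk$:
\begin{enumerate}[label=(\alph*),nosep]
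\item the overlaps between independent samples of $\nu_N$ converge in law to those of $\nu$;
\item $\log\nu_N(\e^{\tk v\cdot h})\to\log\nu(\e^{\tk v\cdot h})$ with all derivatives, uniformly for bounded $v$;
\item the law of the noised point converges in total variation, the denoiser converges in mean, and the posterior overlap converges in law, to those of the prior $\nu$.
\end{enumerate}
\end{proposition}

Part (b) is the convergence of $W(\sqrt Nv)=\tk|v|^2/2-\log\nu_N(\e^{\tk v\cdot h})+{\rm const}$. Part (c) covers typical noised points, for which $|v|$ is of order $\sqrt N$.

\begin{proof}
Choose the axes along the eigenvectors of $\nu_N(hh^\top)$, in decreasing order of the eigenvalues. The unit ball of $\ell^2$ is compact and metrisable in the weak topology. By Skorokhod's theorem we may therefore assume that $\nu_N\to\nu$ almost surely along a subsequence. The eigenvalues sum to one, so for $|h'|\le1$,
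\[
\int\Big(\sum_{i>k}h_ih_i'\Big)^2\nu_N(\dd h)\le\frac1k .
\]
The integrand is weakly continuous, so the same bound holds for $\nu$. Thus the scalar product of two independent samples, each from $\nu_N$ or $\nu$, is within $k^{-1/2}$ in $L^2$ of the continuous function $\sum_{i\le k}h_ih_i'$. This proves (a), and also that
\[
\iint f(h\cdot h')\,\dd(\nu_N-\nu)^{\otimes2}\longrightarrow0\quad\text{for every continuous $f$}.
\]
For $f(q)=q^p$, this says that $\nu_N(h^{\otimes p})\to\nu(h^{\otimes p})$ in norm. These tensors have norm at most one, so expanding the exponential gives (b). For $f(q)=q^p\e^{\tk q}$, it says that
\[
\E_z\big\|\nu_N(h^{\otimes p}L)-\nu(h^{\otimes p}L)\big\|^2\longrightarrow0 .
\]
The case $p=0$ is convergence in total variation. The mean distance between the two denoisers is at most $\E_z|\nu_N(hL)-\nu(hL)|+\E_z|\nu_N(L)-\nu(L)|$. Finally, the $p$-th moment of the posterior overlap is $\E_z[\|\nu_N(h^{\otimes p}L)\|^2/\nu_N(L)]$. It converges because $(T,t)\mapsto\|T\|^2/t$ is Lipschitz on the cone $\|T\|\le t$.
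\end{proof}

\subsection{The Parisi tree as an urn}
\label{sec:urn}

Let $h^1,h^2,\dots$ be independent samples of $\nu_N$, let $Q_{ij}=h^i\cdot h^j$, and let $f$ be a continuous function of $\cQ_n=(Q_{ij})_{i<j\le n}$. Gaussian integration by parts gives
\[
\frac1N\E\,fU_p(h^1)=\sqrt{a_{p,N}}\;\E\,f\Big(1+\sum_{j=2}^nQ_{1j}^p-nQ_{1,n+1}^p\Big).
\]
The limit of the left side is given by Eq.~\eqref{eq:energy}. Since $p$ is arbitrary, samples of $\nu$ obey the Ghirlanda--Guerra identities: for $1\le i\le n$ and every Borel set $S$,
\begin{equation}
\Prob(Q_{i,n+1}\in S\mid\cQ_n)=\frac{\theta_n(i,S)}n,\qquad
\theta_n(i,S)=\zeta(S)+\#\{j\le n:\ j\ne i,\ Q_{ij}\in S\}.
\label{eq:GG}
\end{equation}
Panchenko's theorem (\cite{ultra} and \cite[Sec.~2.4]{book}) states that a random measure on the unit ball of $\ell^2$ satisfying Eq.~\eqref{eq:GG} almost surely has an ultrametric support, and that the law of its overlap array is determined by $\zeta$.

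\begin{lemma}\label{lem:urn}
Fix $i_1,\dots,i_m\le n$ and Borel sets $S_1,\dots,S_m$. Condition on a value of $\cQ_n$ for which the sets $A_k=\{h:h\cdot h^{i_k}\in S_k\}$ are disjoint up to $\nu$-null sets. Then the masses $\nu(A_k)$ and the remaining mass are Dirichlet distributed, with parameters $\theta_n(i_k,S_k)$ and $n-\sum_k\theta_n(i_k,S_k)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:GG}, each later sample falls into one of the $m+1$ parts with probability proportional to its parameter, and then raises that parameter by one. This is P\'olya's urn, whose limiting frequencies are Dirichlet distributed~\cite{BM}. By the law of large numbers, these frequencies are the masses.
\end{proof}

For $n=1$, the lemma says that
\[
M(S)=\nu\{h:h\cdot h^1\in S\}
\]
is a Dirichlet process with parameter $\zeta$. Equivalently, if $\mathcal E$ is an independent standard exponential variable, then $\mathcal EM$ gives disjoint sets $S$ independent Gamma masses of shapes $\zeta(S)$. The Laplace transform of $\mathcal EM$ yields the identity of Cifarelli and Regazzini~\cite{CR},
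\begin{equation}
\E\,\frac1{1+M(\varphi)}=\exp\Big(-\int\log(1+\varphi)\,\dd\zeta\Big),\qquad\varphi\ge0 .
\label{eq:CR}
\end{equation}
We also recover the known decomposition into pure states~\cite{pure,book}. Almost surely $M((q_1,1])=0$, which forces $|h|^2\le q_1$ on the support of $\nu$. Almost surely $M(\{q_1\})>0$, which then means that $h^1$ is an atom of squared norm $q_1$. Hence
\[
\nu=\sum_\alpha w_\alpha\delta_{m_\alpha},\qquad|m_\alpha|^2=q_1,
\]
and Proposition~\ref{prop:rigid} gives Eq.~\eqref{eq:foam}. The states are the classes of the relation $Q_{ij}=q_1$, and their weights are the frequencies of these classes. The law of the weights and overlaps is therefore determined by $\zeta$, and does not depend on the subsequence.

\section{Speciation window and geometry of the foam}
\label{sec:foam}

We now complete the proof of (i) and prove (ii). Let $\alpha$ be the state of $h^1$, and write $F_\gamma=-\log w_\gamma$, $d_\gamma=m_\gamma-m_\alpha$ and $D_\gamma=|d_\gamma|$.

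\subsection{Walls and slabs}

At a point $v$, the posterior weights of the states are $\pi_\gamma\propto w_\gamma\e^{\tk v\cdot m_\gamma}$. This also makes sense almost surely at a noised point $v=m_\alpha+z/\sqrt{\tk}$. The cell of a state $\beta$ is the region where $\pi_\beta$ is the largest weight. The function $\log(\pi_\beta/\pi_\gamma)$ is affine, with slope $\tk|m_\beta-m_\gamma|$. Its zero set, the wall, is thus a hyperplane, and the thickness over which the odds change by a factor $\e$ is $1/(\tk|m_\beta-m_\gamma|)$.

If $v$ lies in the cell of $\beta$, the wall with $\gamma$ can be within distance $r$ of $v$ only if $\pi_\gamma\ge\e^{-2\tk r}\pi_\beta$. The weights sum to one, so only finitely many $\gamma$ qualify. This completes the proof of (i).

\subsection{Below the Larkin scale: a single well}

Differentiating Eq.~\eqref{eq:foam} gives
\[
\nabla\cW=\tk\Big(v-\sum_\gamma\pi_\gamma m_\gamma\Big),\qquad
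\nabla\nabla\cW=\tk-\tk^2\operatorname{Cov}_\pi(m).
\]
If $|v-m_\alpha|\le r$, then $\pi_\gamma\le\pi_\gamma/\pi_\alpha\le(w_\gamma/w_\alpha)\,\e^{\tk(rD_\gamma-D_\gamma^2/2)}$. On this whole ball we therefore have
\begin{equation}
\tk\operatorname{Cov}_\pi(m)\le\tk\sum_\gamma\pi_\gamma D_\gamma^2\le\frac{M(\varphi)}{w_\alpha},
\qquad\varphi=\tk D^2\e^{\tk(rD-D^2/2)} .
\label{eq:well}
\end{equation}
The inequality $\log(1+a\e^b)\le a+b_+$, valid for $a\ge0$, gives
\[
\log(1+\varphi)\le\tk D^2\e^{-\tk D^2/4}+\tk(rD-D^2/4)_+\le2\min(\tk D^2,1)+\tk r\min(D,4r).
\]
By Eq.~\eqref{eq:zup},
\[
\int\log(1+\varphi)\,\dd\zeta\le C\Big(\frac{\tk}{\tk_c}\Big)^{H/2}+C\Big(\frac r{\DL}\Big)^{2-H}.
\]
Take $r=\DL/K$ and $\tk\le\tk_c/K$. By Eq.~\eqref{eq:CR}, $M(\varphi)\to0$ in probability as $K\to\infty$, uniformly in $\ts$ and $\tk$. The weight $w_\alpha=M(\{q_1\})$ has the fixed law ${\rm Beta}(H/2,1-H/2)$. For large $K$, the bound~\eqref{eq:well} is thus at most $\varepsilon$ with probability at least $1-\varepsilon/2$, which is the estimate on the Hessian.

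The stationary points of $\cW$ are the fixed points of $v\mapsto\sum_\gamma\pi_\gamma m_\gamma$. This map takes its values in the unit ball. If $r\ge2$, Eq.~\eqref{eq:well} makes it a contraction of that ball, so it has exactly one fixed point. This proves (ii)(a).

\subsection{Above the Larkin scale: a competing basin}

The urn gives the mean free-energy gap exactly. Let $S\subset[q_0,q_1)$ with $\zeta(S)>0$. Let $\tau$ be the first index $n\ge2$ with $Q_{1n}\in S$, which is finite because $M(S)>0$, and let $\gamma$ be the state of $h^\tau$. We claim that
\begin{equation}
\E F_\gamma-\E F_\alpha=\frac1{\zeta(S)} .
\label{eq:gap}
\end{equation}
Indeed, the state $\gamma$ has not been drawn before time $\tau$. Given $\tau$, its weight is therefore ${\rm Beta}(H/2,\tau-H/2)$ by Lemma~\ref{lem:urn}. With $\psi$ the digamma function,
\[
\E[F_\gamma\mid\tau]=\psi(\tau)-\psi(H/2)=\E F_\alpha+\sum_{n=1}^{\tau-1}\frac1n .
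\]
By Eq.~\eqref{eq:GG}, $\Prob(\tau=n+1)=\Prob(\tau>n)\,\zeta(S)/n$. Summing over $n\ge1$ shows that the last sum has mean $1/\zeta(S)$, as claimed.

Now let $r=K\DL\le D_*$ and $S=\{r\le D\le2r\}$. Since $\tk\le\tk_c$, we have $\DL\ge\ts^{-1/H}$ and $\Gamma\ge1$. Equations~\eqref{eq:zlow} and~\eqref{eq:gap} give $\E(F_\alpha+F_\gamma)\le CK^H\Gamma$. By Markov's inequality, outside an event of probability $O(K^{H-2})$,
\[
\max\big(\cW(m_\alpha),\cW(m_\gamma)\big)\le F_\alpha+F_\gamma\le(K^2/8-1)\,\Gamma .
\]
By ultrametricity, the centres with $D_\beta<r$ are at distance at least $r$ from those with $D_\beta\ge r$. A path from $m_\alpha$ to $m_\gamma$ contains a point equidistant from these two families, and this point is at distance at least $r/2$ from every centre. There, $\cW\ge\tk r^2/8=K^2\Gamma/8$. Taking $K$ large proves (ii)(b).

Equations~\eqref{eq:zup} and~\eqref{eq:zlow} also show that the Parisi level resolved inside the window is $\zeta(D\ge\DL)\asymp1/\Gamma$. This is the cursor $u^\star$ of GBMB.

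\section{The denoising error along the reverse process}
\label{sec:error}

\subsection{Speciation regime: deciding one level}
\label{sec:cascade}

Write $L_i=L_{h^i}$ for samples of $\nu$. By Proposition~\ref{prop:rigid}(c) and Bayes' rule, the law of $R$ converges to $\rho\,\zeta$, with
\begin{equation}
\rho(q)=\E\Big[\frac{L_1L_2}{\nu(L)}\,\Big|\,Q_{12}=q\Big].
\label{eq:rhodef}
\end{equation}
This depends only on $\zeta$ and $\tk$. All statements about $\rho$ are meant $\zeta$-almost everywhere. Recall that $c=\tk(q_1-q)=\tk D^2/2$.

\paragraph{Lower bound.} We use the Bhattacharyya coefficient, as Bozorgnia~\cite{bozorgnia} does for finite mixtures. Since $\E_z\nu(L)=1$, the Cauchy--Schwarz inequality gives
\[
\E_z\frac{L_1L_2}{\nu(L)}\ge\big(\E_z\sqrt{L_1L_2}\big)^2=\e^{-c/2}.
\]

\paragraph{Upper bound.} We use a fractional moment, as in Gallager's bound~\cite{gallager}. Let $S\subset\{r\le D\le2r\}$ be a Borel set, and write $\gamma\in S$ when $m_\alpha\cdot m_\gamma\in S$. The factor $L_1$ in Eq.~\eqref{eq:rhodef} shifts $z$ by $\sqrt{\tk}\,m_\alpha$, which turns $L_{m_\gamma}/L_{m_\alpha}$ into $L_{d_\gamma}$. A posterior probability is at most one, and at most its ratio to $\pi_\alpha$. With $\lambda=H/4$, it follows that
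\[
\int_S\rho\,\dd\zeta\le\E\Big(\sum_{\gamma\in S}\frac{w_\gamma}{w_\alpha}L_{d_\gamma}\Big)^\lambda .
\]
Let $\beta$ be a heaviest state in $S$, let $n=d_\beta/D_\beta$, and let $Z=z\cdot n$. For $\gamma\in S$, ultrametricity gives
\[
2\,d_\beta\cdot d_\gamma=D_\beta^2+D_\gamma^2-|m_\beta-m_\gamma|^2\ge r^2 .
\]
Thus $t=\sqrt{\tk}\,n\cdot d_\gamma$ is at least $\sqrt{\tk}\,r/4$, and
\[
\E_z[L_{d_\gamma}\mid Z]=\e^{tZ-t^2/2}\le\e^{Z^2-t^2/4}\le\e^{Z^2-\tk r^2/64}.
\]
By Jensen's inequality at fixed $Z$,
\[
\int_S\rho\,\dd\zeta\le\e^{-\lambda\tk r^2/64}\;\E\,\e^{\lambda Z^2}\;\E\big(M(S)/w_\alpha\big)^\lambda .
\]
The first expectation is finite because $\lambda<1/2$. The ratio $M(S)/w_\alpha$ has the law of a ratio of independent Gamma variables of shapes $\zeta(S)$ and $H/2$. Since $\lambda<H/2$, the second expectation is at most $C\zeta(S)$. As $S$ and $r$ are arbitrary, $\rho\le C\e^{-c/C}$ on $[q_0,q_1)$. Also $\rho(q_1)\le2/H$, because $\rho\,\zeta$ is a probability measure. This proves Eq.~\eqref{eq:rho}.

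\paragraph{The two-state profile.} When $u$ is small, a split involves only two branches.

\begin{lemma}\label{lem:G}
For each $\varepsilon>0$ there is $\eta>0$ such that, if $u(q')\le\eta$ and $\tk(q_1-q')\le\eta$, then $|\rho(q)-G(c)|\le\varepsilon$ for $q\le q'$.
\end{lemma}

\begin{proof}
Condition on $Q_{12}=q$, and put $u'=u(q')$. By ultrametricity, the clusters $A_i=\{h:h\cdot h^i>q'\}$, $i=1,2$, share no state. By Lemma~\ref{lem:urn}, their masses $\omega_1,\omega_2$ and the remaining mass $\omega_0$ are ${\rm Dirichlet}(1-u',1-u',2u')$. Put
\[
X=\E_z\frac{\nu(L1_{A_1})\,\nu(L1_{A_2})}{\nu(L)},\qquad
X'=\E_z\frac{\omega_1L_1\,\omega_2L_2}{\omega_1L_1+\omega_2L_2}.
\]
Resampling $h^i$ inside $A_i$ leaves the clusters and $Q_{12}$ unchanged, so $\rho(q)=\E[X/\omega_1\omega_2]$.

For states $h\in A_i$, Pinsker's inequality gives $\E_z|L_h-L_i|\le\sqrt{\tk}\,|h-h^i|\le\sqrt{2\eta}$. The function $ab/(a+b+t)$ is $1$-Lipschitz in each of its nonnegative arguments, and is at most $\sqrt{ab}$. Hence
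\[
|X-X'|\le\min\big(\omega_0+\sqrt{2\eta},\ \sqrt{\omega_1\omega_2}\big).
\]
Here $\E\omega_0\le\eta$, and $(\omega_1\omega_2)^{-1/2}$ is bounded in $L^{3/2}$ for $\eta\le1/8$. Thus $\E[|X-X'|/\omega_1\omega_2]\to0$ as $\eta\to0$, uniformly in $q$.

The fraction $p=\omega_1/(\omega_1+\omega_2)$ is ${\rm Beta}(1-u',1-u')$ and independent of $\omega_0$, and $\E(1-\omega_0)^{-1}=1/(1-2u')$. Therefore
\[
\E\frac{X'}{\omega_1\omega_2}=\frac1{1-2u'}\,\E_p\,\E_z\frac{L_1L_2}{pL_1+(1-p)L_2}.
\]
The inner expectation depends only on $p$ and $c$, and is at most $(p(1-p))^{-1/2}$. As $\eta\to0$ we may thus replace $p$ by a uniform variable, uniformly in $c$. The integral over $p$ is then $L_1\delta/(\e^\delta-1)$, with $\delta=\log(L_1/L_2)$. Under the weight $L_1$, the law of $\delta$ is $\mathcal N(c,2c)$, and we obtain $G(c)$.
\end{proof}

\paragraph{Summing over the levels.} The error $\Delta_c$ is nonincreasing by Eq.~\eqref{eq:monotone}, and its two limits follow from Eq.~\eqref{eq:rho} and $\int\rho\,\dd\zeta=1$. Let $r=(1+\tk)^{-1/2}$. Since $D\le2$, Eq.~\eqref{eq:zup} gives
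\begin{equation}
\int D^2\e^{-c/C}\dd\zeta\le C\int\min(D,r)^2\,\dd\zeta\le\frac{Cr^{2-H}}{\ts},
\label{eq:sum}
\end{equation}
which bounds $\Delta_c$ from above. For $\ts\ge C$ we have $D_*\asymp1$. If also $\tk\le\tk_c$, then Eq.~\eqref{eq:zlow} applies at the radius $\min(r,D_*)$. On that shell $\rho\ge\e^{-1}$, which gives the matching lower bound. Next, $\zeta$ has density at most $1/\Delta_1\le C\tk_c$ on $(q_0,q_1)$, and $\rho(q_0)\le C\e^{-\tk/C}$. Integrating Eq.~\eqref{eq:rho} then gives the second half of Eq.~\eqref{eq:decay}.

For Eq.~\eqref{eq:splits}, note that $\delta/(\e^\delta-1)\le\e^{-\delta/2}$, so $G(c)\le\e^{-c/4}$. Fix $\varepsilon<1$, take $\eta\le\varepsilon$ as in Lemma~\ref{lem:G}, and let $q'$ be the level at which $D=\eta r$. Then $\tk(q_1-q')\le\eta$, and $u(q')\le C(\eta r)^{-H}/\ts$ tends to zero in the limit considered. On $\{D\ge\eta r\}$ we thus eventually have
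\[
|\rho-G|\le\min\big(\varepsilon,C\e^{-c/C}\big)\le C\sqrt\varepsilon\,\e^{-c/2C}.
\]
By Eq.~\eqref{eq:zup}, the levels with $D<\eta r$ contribute at most $C(\eta r)^{2-H}/\ts$ to either integral. By Eq.~\eqref{eq:sum}, the two integrals therefore differ by at most $C\sqrt\varepsilon\,\Delta_c$. This completes the proof of (iii).

\subsection{Within the selected state: an integration by parts}
\label{sec:within}

Fix $\kappa>0$. By Eq.~\eqref{eq:budget}, there is $\tk_N\in[N\kappa,N\kappa+\sqrt N]$ at which $\E\Tr\hat C^2\le N^{-1/2}$. We first work at these precisions. Let $h^1,h^2,h^3$ now be \emph{posterior} samples and $h^0$ a sample of $P_0$, all independent given $\cF_{\tk_N}$. Put $R_{ij}=h^i\cdot h^j$ and $R=R_{12}$. Then
\[
\E\big(R-|\hat h|^2\big)^2=\E\big[\Tr\hat C^2+2\,\hat h\cdot\hat C\hat h\big]\to0,\qquad
\E(R_{10}-R_{20})^2=2\,\E\,h^0\cdot\hat Ch^0\to0 .
\]
Every subsequence therefore has a further subsequence along which, in law,
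\begin{equation}
\big(R_{12},R_{13},R_{23},|\hat h|^2,R_{10},R_{20}\big)\longrightarrow(R_*,R_*,R_*,R_*,Q,Q).
\label{eq:limit}
\end{equation}
We identify the possibly random limit $R_*$ in three steps.

\paragraph{A state has been selected.} Let $a$ be the posterior mean at a fixed precision $\tk$, and let $R'$ be the overlap of $h$ with a posterior sample at that precision. Both $h\cdot a$ and $|a|^2$ are conditional expectations of $R'$. For large $N$,
\[
|\hat h|^2\ge2\,\hat h\cdot a-|a|^2=\E\big[2\,h\cdot a-|a|^2\;\big|\;\cF_{\tk_N}\big].
\]
Hence $\E(q_1-|\hat h|^2)_+\le3\,\E|R'-q_1|$, and the right side tends to $3\Delta_c(\tk)$ by (iii). Letting $\tk\to\infty$ gives $R_*\ge q_1$.

\paragraph{The two overlaps are independent.} Given the disorder, the density of $(Y,h^1,h^2)$ depends on $U$ only through the factor
\[
\frac{\e^{U(h^1)+U(h^2)}}{\int\e^{U(h)+Y\cdot h}\,\dd h\ \int\e^{U(h)}\,\dd h}.
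\]
Let $X(h^1,h^2)$ be a centred field, jointly Gaussian with $U$, whose covariance with $U(h)$ at fixed $h^1,h^2$ is $Nk(h)$. Gaussian integration by parts produces one term for each of the four occurrences of $U$:
\begin{equation}
\frac1N\E X(h^1,h^2)=\E\big[k(h^1)+k(h^2)-k(h^3)-k(h^0)\big].
\label{eq:gauss}
\end{equation}
Let $\phi$ be a polynomial and take $X=\phi(R)U_p(h^1)$. The right side is
\[
\sqrt{a_{p,N}}\;\E\,\phi(R)\big[1+R^p-R_{13}^p-R_{10}^p\big].
\]
By the Nishimori identity, Eq.~\eqref{eq:energy} applies to $h^1$ on the left side. In the limit we get $\E\phi(R_*)Q^p=\E\phi(R_*)\int q^p\,\dd\zeta$ for all $\phi$ and $p$. So $Q$ has law $\zeta$ and is independent of $R_*$.

\paragraph{The equation.} As a function of $h^1$, the vector $t=h^2-Rh^1$ is tangent to the sphere, and $\phi(R)\,t$ has divergence $(1-R^2)\phi'(R)-(N-1)R\phi(R)$. Integrating by parts against the posterior gives
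\[
\E\big[(N-1)R\phi(R)-(1-R^2)\phi'(R)\big]=\E\,\phi(R)\;t\cdot\big(Y+\nabla U(h^1)\big).
\]
Apply Eq.~\eqref{eq:gauss} to $X=\phi(R)\,t\cdot\nabla U(h^1)$, for which $k(h)=\phi(R)\,\xi_N'(h^1\cdot h)\,t\cdot h$. Since $t\cdot h^1=0$,
\begin{equation}
\E\,R\phi(R)=\E\,\phi(R)\Big[\frac{t\cdot Y}N+T_2-T_3-T_0\Big]+O\Big(\frac1N\Big),
\qquad T_j=\xi_N'(R_{1j})(R_{2j}-RR_{1j}).
\label{eq:SD}
\end{equation}
In App.~\ref{app:ui} we check that Eq.~\eqref{eq:SD} holds even when $U$ is not differentiable, that the $T_j$ are bounded in $L^2$, and that $R_*<1$. We may therefore pass to the limit~\eqref{eq:limit}. By the Nishimori identity, $h^1\cdot Y$ and $h^2\cdot Y$ have law $\mathcal N(\tk_N,\tk_N)$, so $t\cdot Y/N$ tends to $\kappa(1-R_*)$. The difference $T_2-T_3$ tends to $(1-R_*)\xi'(R_*)$, and $T_0$ tends to $(1-R_*)Q\xi'(Q)$. Since $Q$ is independent of $R_*$ and $\phi$ is arbitrary, almost surely
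\begin{equation}
\frac{R_*}{1-R_*}=\kappa+\xi'(R_*)-\int q\,\xi'(q)\,\zeta(\dd q).
\label{eq:fixed}
\end{equation}

It remains to evaluate the integral. On $[q_0,q_1]$, the function $\chi(q)=\int_q^1u$ equals $\Delta_1^{H/2}(1-q)^{1-H/2}$, so that
\begin{equation}
\xi''=\chi^{-2}\ \text{ on }[q_0,q_1],\qquad \xi'(q_0)=q_0/\chi(q_0)^2,\qquad\chi(q_1)=\Delta_1 .
\label{eq:chi}
\end{equation}
Hence $u\,(q\xi')'$ is the derivative of $q/\chi-\chi\xi'$, which vanishes at $q_0$. This gives
\[
\int q\,\xi'\,\dd\zeta=q_1\xi'(q_1)-\int_{q_0}^{q_1}u\,(q\xi')'\,\dd q=\xi'(q_1)-\frac{q_1}{\Delta_1}.
\]
With $\Delta=1-R_*$ and $\mu(\Delta)=1/\Delta-\xi'(1-\Delta)$, Eq.~\eqref{eq:fixed} becomes
\[
\mu(\Delta)=\mu(\Delta_1)+\kappa .
\]
This is the saddle-point equation of GBMB, and multiplying it by $\Delta_1$ gives Eq.~\eqref{eq:within}. We know that $0<\Delta\le\Delta_1$. In the interior of this range $\mu'(\Delta)=-\Delta^{-2}[1-(\Delta/\Delta_1)^H]<0$, and $\mu(0^+)=\infty$. There is thus a unique solution $\Delta(\kappa)$, continuous on $[0,\infty)$, with $\Delta(0)=\Delta_1$. We conclude that $R\to1-\Delta(\kappa)$ in probability at the precisions $\tk_N$.

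\paragraph{All precisions, and the plateau.} Let $\kappa_N\to\kappa>0$ be arbitrary. By Eq.~\eqref{eq:monotone}, $\E R$ and $\E R^2$ eventually lie between their values at the precisions just constructed for $\kappa-\epsilon$ and $\kappa+\epsilon$. Letting $\epsilon\to0$, they converge to $1-\Delta(\kappa)$ and to its square.

If $\kappa_N\to0$ and $N\kappa_N\to\infty$, we compare from above in the same way, and from below with a fixed $\tk$. By Eq.~\eqref{eq:rho}, $\rho\,\zeta\to\delta_{q_1}$ as $\tk\to\infty$, so the two moments converge to $q_1$ and $q_1^2$. This proves (iv), and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}
\label{sec:discussion}

The proof locates the origin of the exponents. During speciation, the potential enters only through the Parisi measure. The Larkin balance compares the pinning energy $\tk D^2$ with the mean gap~\eqref{eq:gap}, which is the inverse of the $\zeta$-mass of a shell, and the power law~\eqref{eq:u} turns this comparison into Eq.~\eqref{eq:scales}. After speciation, the whole tree enters Eq.~\eqref{eq:fixed} through the single number $\int q\xi'\,\dd\zeta$. Replica symmetry of the posterior is a conclusion of the argument, so there is no ansatz whose stability must be tested.

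The distinction that GBMB draw between typical and averaged behaviour is visible in the theorem. Part (ii) concerns a typical landscape, which keeps a single basin until $\tk$ is of order $\ts$. Part (iii) concerns an average, which is dominated by rare balanced splits and starts to fall when $\tk$ is of order one.

We have proved the description of the exact process in four regimes. GBMB also estimate the surface-to-volume ratio of the cells and the cusp of the score correlator, and they discuss imperfect scores. We have not treated these further questions, and our argument gives no rate of convergence in $N$.

\subsection*{Generative AI statement}

This paper, including its proofs, was written by an AI model, Anthropic's Claude.

\appendix

\section{Equilibrium energies of the data}
\label{app:eq}

We prove Eq.~\eqref{eq:energy}, following the standard arguments of~\cite{talagrand,panGG}. The free energy of potentials with isotropic increments was also studied rigorously in~\cite{klimovsky}. Integrals over $h$ refer to the uniform probability measure on the sphere.

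Let $g$ range over distribution functions on $[0,1]$ that equal one near $1$, and put $\chi_g(q)=\int_q^1g$. For a field of covariance $N\xi(h\cdot h')$, where $\xi$ is a polynomial with nonnegative coefficients and $\xi(0)=0$, the Crisanti--Sommers formula~\cite{talagrand,chen} (see also \cite[Theorem~1.1]{HS}) reads
\begin{equation}
\lim_{N\to\infty}\frac1N\E\log\int\e^{U}\dd h=\inf_g\cP_\xi(g),\qquad
\cP_\xi(g)=\frac12\int_0^1\Big(\xi'g+\frac1{\chi_g}-\frac1{1-q}\Big)\dd q .
\label{eq:CS}
\end{equation}
Raising the coefficients by a total of $\epsilon$ raises $\cP_\xi$ by an amount between $0$ and $\epsilon/2$. By Jensen's inequality, the same is true of the free energy at finite $N$. Equation~\eqref{eq:CS} therefore extends to any coefficients that converge in $\ell^1$ as $N\to\infty$, including ours.

\paragraph{The minimiser.} Let $\chi=\chi_u$ and $b(q)=\xi'(q)-\int_0^q\chi^{-2}$. By Eq.~\eqref{eq:chi}, $b$ vanishes on $[q_0,q_1]$. It is nonincreasing, because $\xi''\le\xi''(q_0)=\chi^{-2}$ below $q_0$, and $\xi''\le(1-q)^{-2}=\chi^{-2}$ above $q_1$. Since $u=0$ below $q_0$ and $u=1$ above $q_1$, we have $(g-u)\,b\ge0$. Expanding $1/\chi_g$ around $1/\chi$ and using Fubini's theorem,
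\begin{equation}
2\cP_\xi(g)-2\cP_\xi(u)=\int_0^1(g-u)\,b+\int_0^1\frac{(\chi_g-\chi)^2}{\chi_g\chi^2}\ge\int_0^1(\chi_g-\chi)^2 .
\label{eq:convex}
\end{equation}
So $u$ is the minimiser. The $\chi_g$ are $1$-Lipschitz, so they converge uniformly to $\chi$ along any minimising sequence.

Adding $\epsilon q^p$ to $\xi$ adds $\frac\epsilon2\int pq^{p-1}g\,\dd q$ to $\cP_\xi(g)$. A function $g$ within $\epsilon^2$ of the new infimum is within $O(\epsilon)$ of the old one. By Eq.~\eqref{eq:convex}, the infimum is therefore differentiable at $\epsilon=0$, with derivative $\frac12\int pq^{p-1}u\,\dd q=\frac12\int(1-q^p)\,\dd\zeta$.

\paragraph{Concentration.} Let $E_p$ be the right side of Eq.~\eqref{eq:energy}. Adding $tU_p$ to $U$ changes $a_{p,N}$ into $(\sqrt{a_{p,N}}+t)^2$. By the above and Gaussian concentration, $N^{-1}\log P_0(\e^{tU_p})$ converges in $L^1$ to a constant of the form $tE_p+o(t)$. With $X=U_p/N-E_p$ and $t>0$, Jensen's inequality gives
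\[
\limsup_{N\to\infty}\;t\,\E P_0(|X|)\le\lim_{N\to\infty}\frac1N\E\log P_0\big(\e^{NtX}+\e^{-NtX}\big)=o(t).
\]
Dividing by $t$ and letting $t\to0$ proves Eq.~\eqref{eq:energy}.

\section{Short distances}
\label{app:ui}

We justify the passage to the limit in Eq.~\eqref{eq:SD}. Here $C$ may also depend on $\ts$ and $\kappa$, but not on $N$ or on the $a_{p,N}$. Since $|\xi_N'(q)|\le\xi'(|q|)\le C/(1-q^2)$, both the $L^2$ bound on $T_j$ and the inequality $R_*<1$ follow from
\begin{equation}
\E\,(1-R_{1j}^2)^{-2}\le C,\qquad j=0,2,3,\quad N\ge8 .
\label{eq:ui}
\end{equation}
The prior and the posterior have densities at most $\e^{N\Lambda}$, where $\Lambda=2(\sup|U|+|Y|)/N$. Under the uniform measure, the overlap with a fixed unit vector has density at most $\sqrt N(1-q^2)^{(N-3)/2}$. Jensen's inequality with exponent $N/8$ therefore gives
\[
\E\big[(1-R_{1j}^2)^{-2}\,\big|\,U,Y,h^1\big]
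\le\Big(\e^{N\Lambda}\sqrt N\int_{-1}^1(1-q^2)^{\frac{N-3}2-\frac N4}\,\dd q\Big)^{8/N}\le C\e^{8\Lambda}.
\]
The field $U$ has variance at most $CN$, and $\E(U(h)-U(h'))^2\le CN|h-h'|^{2H}$. Dudley's bound gives $\E\sup|U|\le CN$, and also $\E|Y|\le CN$. By Gaussian concentration $\E\,\e^{8\Lambda}\le C$, which proves Eq.~\eqref{eq:ui}.

Finally, the derivation of Eq.~\eqref{eq:SD} is valid when finitely many $a_{p,N}$ are nonzero, and its error term is bounded in terms of $\phi$ and $N$ alone. For general coefficients, truncate the series for $U$ at fixed $N$. The truncations converge uniformly almost surely, by the It\^o--Nisio theorem, so the law of $(Y,h^0,\dots,h^3)$ converges in total variation. The bound~\eqref{eq:ui} holds for every truncation, so Eq.~\eqref{eq:SD} passes to the limit.

\end{document}
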